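\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\newcommand{\cin}{C_\mathrm{in}}
\newcommand{\cout}{C_\mathrm{out}}
\newcommand{\Cs}{C_\mathrm{sum}}

\begin{document}

\title{Can One Bit of Cooperation Increase Average-Error Capacity?\\
The Case of Three or More Encoders with Countable Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cooperation facilitator (CF) is a node that hears the encoders of a
multiple access channel (MAC) over rate-limited links and answers each of
them before transmission starts. For two encoders and finite alphabets,
Noorzad, Effros, and Langberg showed that the average-error sum-capacity is
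continuous at the point where both CF output links have capacity zero. This
work determines how far continuity extends for $k$ encoders, one round of
cooperation, and channels with a finite output alphabet and countable input
alphabets. Suppose that exactly $m$ output links have capacity zero. If
$m\in\{0,1,k\}$, the sum-capacity is continuous in the output link
capacities at that point. For every other $m$, we construct a MAC with
countably infinite inputs whose sum-capacity jumps when the CF has full
access to the messages. The supremum of the factor by which it can jump is
exactly $m$, and is $\min\{m,K\}$ if the added cooperation is one $K$-valued
signal. With three encoders, a single bit can thus nearly double the
average-error sum-capacity. For finite inputs, the construction rules out
any modulus of continuity that is independent of the input alphabet sizes.
Whether one fixed finite-input channel can have such a jump remains open.
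\end{abstract}

\section{Introduction} \label{sec:intro}

Encoders that share a receiver can often send more data when their codewords
are coordinated. Coordination has a communication cost of its own, so it is
natural to ask how little of it can still make a difference.

When two encoders confer directly, the sum-capacity grows by at most the
total conferencing rate \cite{Willems}. The cooperation facilitator (CF)
model \cite{Power,kUser} behaves differently. There, each encoder of a
multiple access channel (MAC) describes its message to a separate node, which
returns a short reply. A reply may depend on many more bits than it contains.
As a result, the sum-capacity can have infinite slope in the CF output link
capacities \cite{kUser}. Under the maximal-error criterion it can be
discontinuous \cite{Reliability}, and a constant number of bits can cause the
jump \cite{SingleBit,Journal}.

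Noorzad, Effros, and Langberg \cite{Source} show that average error is
different. For two encoders and finite alphabets, the average-error
sum-capacity is continuous in the output link capacities at the origin. If
the CF knows both messages, it is continuous everywhere. The CF model itself
is defined in \cite{kUser} for any number of encoders and for countable
alphabets. We ask whether continuity holds in that generality. We keep the
output alphabet finite and impose no cost constraints, so that each channel
use carries a bounded amount of information.

The answer depends on the number $m$ of encoders whose link from the CF has
capacity zero. We call these encoders \emph{unassisted}. If at most one
encoder is unassisted, or if all of them are, the sum-capacity is continuous.
These are the only cases that arise with two encoders. With three encoders a
new case appears, in which two are unassisted and the third has a link of
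positive capacity. For this case we construct a MAC, with countably infinite
inputs, on which one bit from a fully informed CF nearly doubles the
average-error sum-capacity. The bit is sent once, to one encoder, whatever
the blocklength. With $k$ encoders and $2\leq m\leq k-1$, the jump can
approach a factor of $m$, and we prove that it never exceeds this factor.

The example uses infinite input alphabets, but these alone cannot cause a
jump, since our continuity results allow them too. Truncating the example
gives finite-alphabet channels, all with the same output alphabet, on which
arbitrarily small cooperation rates yield a fixed gain. We do not know whether
a single channel with finite inputs can be discontinuous.

Our question is an instance of the edge removal problem \cite{HoEtAl}. Kosut
and Kliewer \cite{KosutKliewer} relate several versions of that problem to
strong converses. The weakest version asserts that a bounded number of added
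bits does not change capacity, and the counterexample they cite for it
\cite[Remark 7]{KosutKliewer} concerns maximal error. Ours concerns average
error. The wringing arguments of Dueck \cite{Dueck}, Ahlswede
\cite{Ahlswede}, and Kosut \cite{Kosut}, and the recent $k$-user Gaussian
converse of Han and Yagi \cite{HanYagi}, treat MACs without a CF, which
corresponds to $m=k$.

Several of our tools come from earlier work. Noorzad, Effros, Langberg, and
Ho \cite{Power} use a random matrix of admissible input pairs to separate
dependent from independent inputs. Our channel combines such a test with a
second one, which stops the encoders from retreating to a small submatrix.
One of our upper bounds uses rejection sampling with shared randomness, as in
\cite{Harsha}. Another counts complete $k$-partite subhypergraphs, following
Erd\H{o}s \cite{Erdos}; a related idea appears in the study of repeated games
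with independent questions \cite{CCL}.

\section{The Cooperation Facilitator Model} \label{sec:model}

Throughout, a MAC has $k\geq 2$ encoders, finite or countably infinite input
alphabets $\mathcal{X}_1,\dots,\mathcal{X}_k$, a \emph{finite} output
alphabet $\mathcal{Y}$, and a transition law $p(y|x_1,\dots,x_k)$. It is
stationary and memoryless. Logarithms are binary, and
$[x]\coloneqq\{1,\dots,\lfloor x\rfloor\}$. For a vector $x$, we write $x_S$
for the entries indexed by $S$ and $x_{-i}$ for all entries but the $i$th.

The vectors $\Cin=(\cin^i)_{i\in[k]}$ and $\Cout=(\cout^i)_{i\in[k]}$ list
the capacities of the links into and out of the CF. In a code of blocklength
$n$, the messages $W_i$ are independent and uniform on
$\mathcal{W}_i=[2^{nR_i}]$. Cooperation takes one round. Encoder $i$ sends
$V_i$ to the CF, receives $Z_i$, and transmits $X_i^n$, where
\begin{equation*}
  V_i=\varphi_i(W_i)\in[2^{n\cin^i}],\qquad
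  Z_i=\psi_i(V_1,\dots,V_k)\in[2^{n\cout^i}],\qquad
  X_i^n=f_i(W_i,Z_i).
\end{equation*}
The decoder estimates $W=(W_1,\dots,W_k)$ from $Y^n$. A rate vector is
achievable if it admits codes whose average error probability tends to zero
as $n\to\infty$. The sum-capacity $\Cs(\Cin,\Cout)$ is the supremum of
$\sum_iR_i$ over achievable vectors. It is at most $\log|\mathcal{Y}|$. Hence
the vector $\Cin^*$ whose entries all equal $\log|\mathcal{Y}|$ gives the CF
full access to the messages.

We measure negligible cooperation in two ways. First, let
\begin{equation*}
  \Cs^+(\Cin,\Cout)\coloneqq
  \lim_{\delta\to0^+}\Cs(\Cin,\Cout+\delta\mathbf{1}),
\end{equation*}
where $\mathbf{1}$ is the all-ones vector. The function $\Cs(\Cin,\cdot)$ is
continuous at $\Cout$ if and only if $\Cs^+=\Cs$ there (see
Section~\ref{sec:bounds}). Second, for an integer $K\geq2$, suppose that the
CF also computes one $K$-valued function of $(V_1,\dots,V_k)$ and announces
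it to the encoders. The number $K$ does not depend on $n$. We denote the
resulting sum-capacity by $\Cs^{(K)}(\Cin,\Cout)$. Omitting the arguments, as
we do whenever they are clear, we have
\begin{equation} \label{eq:chain}
  \Cs\leq\Cs^{(K)}\leq\Cs^+.
\end{equation}

Finally, for a given $\Cout$, we use the notation
\begin{equation*}
  S\coloneqq\{i\colon\cout^i=0\},\qquad m\coloneqq|S|,\qquad
  c\coloneqq\min_{j\notin S}\cout^j\quad(\text{if }m<k).
\end{equation*}

\section{Prior Results on Negligible Cooperation} \label{sec:prior}

The following result \cite[Theorem 3 and Corollary 4]{Source} is our point of
comparison.

\begin{thm}[Noorzad, Effros, and Langberg] \label{thm:prior}
Let $k=2$ and let all alphabets be finite. Then $\Cs(\Cin^*,\cdot)$ is
continuous on $\mathbb{R}^2_{\geq0}$, and $\Cs(\Cin,\cdot)$ is continuous at
$\mathbf{0}$ for every $\Cin$.
\end{thm}

Its proof uses Dueck's lemma to show that, for all $\eta>0$,
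\begin{equation} \label{eq:dueck}
  \Cs(\Cin,\Cout)\leq\sigma_1(\eta)
  +\frac{\cout^1+\cout^2}{\eta}\log|\mathcal{X}_1||\mathcal{X}_2|,
\end{equation}
where $\sigma_1(\eta)$ is the maximum of $I(X_1,X_2;Y|U)$ subject to
$I(X_1;X_2|U)\leq\eta$. For limited input links, \cite[Theorem 6]{Source}
reduces continuity to the case where one output capacity tends to zero and
the other is fixed and positive. That case is left open there and in
\cite{Journal}. Under maximal error, by contrast, replies of six bits raise
the sum-capacity of a finite two-encoder MAC \cite[Theorem V.3]{Journal}.

Our proofs do not rely on these results. Apart from standard inequalities,
they use only the coding theorem for finite MACs
\cite[Section 15.3]{CoverThomas}: for independent inputs and any number of
encoders, sum-rates arbitrarily close to $I(X_1,\dots,X_k;Y)$ are achievable.

\section{Jumps of the Average-Error Sum-Capacity} \label{sec:results}

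Our main result is the following construction.

\begin{thm} \label{thm:example}
Fix $\Cout$ with $2\leq m\leq k-1$, an integer $K\geq2$, positive numbers
$(\rho_i)_{i\in S}$, and $\epsilon>0$. There is a MAC with countable input
alphabets and a finite output alphabet such that, for every $\Cin$,
\begin{equation} \label{eq:without}
  \Cs(\Cin,\Cout)\leq
  \max\Big\{\max_{i\in S}\rho_i,\ \frac1K\sum_{i\in S}\rho_i\Big\}
  +mc+\epsilon,
\end{equation}
while, whenever $\cin^i\geq\rho_i$ for all $i\in S$,
\begin{equation} \label{eq:with}
  \Cs^{(K)}(\Cin,\Cout)\geq\sum_{i\in S}\rho_i.
\end{equation}
In the codes that prove (\ref{eq:with}), only one encoder uses the $K$-valued
signal.
\end{thm}

For example, take $k=3$, $K=2$, any $\Cin\in\mathbb{R}^3_{>0}$, and any $c$
with $0<2c<\min\{\cin^1,\cin^2\}$. Setting $\rho_i=\cin^i$ gives a MAC for
which
\begin{equation*}
  \lim_{\delta\to0^+}\Cs\big(\Cin,(\delta,0,c)\big)
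  >\Cs\big(\Cin,(0,0,c)\big).
\end{equation*}
The strong converse also fails in this network. If encoder 1 replaces the bit
by the better of its two constant values, decoding succeeds with probability
at least $1/2-o(1)$ at a sum-rate above capacity.

The next theorem limits where a jump can occur and how large it can be. When
$m\geq1$, let
\begin{equation*}
  \Delta\coloneqq\sum_{i\in S}\cin^i-\max_{i\in S}\cin^i.
\end{equation*}

\begin{thm} \label{thm:bounds}
For every MAC with a finite output alphabet and every $(\Cin,\Cout)$, the
following hold.
\begin{enumerate}
\item[(a)] If $m\in\{0,k\}$, then $\Cs^+=\Cs$.
\item[(b)] If $1\leq m\leq k-1$, then $\Cs^+\leq\min\{m\Cs,\ \Cs+\Delta\}$.
\item[(c)] For every $K$, $\Cs^{(K)}\leq K\Cs$.
\end{enumerate}
\end{thm}

Part (b) gives continuity when $m=1$. For $k=2$, this includes the two limits
in \cite[Theorem 6]{Source}. For every remaining value of $m$,
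Theorems~\ref{thm:example} and~\ref{thm:bounds} determine the worst-case
factor exactly.

\begin{cor} \label{cor:worst}
Fix $\Cout$ with $2\leq m\leq k-1$. Let the suprema below range over all MACs
with countable input alphabets, a finite output alphabet, and $\Cs>0$. Then
\begin{equation*}
  \sup\frac{\Cs^+(\Cin^*,\Cout)}{\Cs(\Cin^*,\Cout)}=m,
  \qquad
  \sup\frac{\Cs^{(K)}(\Cin^*,\Cout)}{\Cs(\Cin^*,\Cout)}=\min\{m,K\}.
\end{equation*}
For each fixed $\Cin\in\mathbb{R}^k_{>0}$,
\begin{equation*}
  \Delta-mc\leq\sup\big(\Cs^+(\Cin,\Cout)-\Cs(\Cin,\Cout)\big)\leq\Delta.
\end{equation*}
\end{cor}

The same values of $m$ separate two kinds of behavior among channels whose
alphabets are all finite.

\begin{cor} \label{cor:finite}
Fix $k$ and $\Cout$.
\begin{enumerate}
\item[(a)] If $m\in\{0,1,k\}$, then
$\Cs(\Cin,\Cout+\delta\mathbf{1})-\Cs(\Cin,\Cout)\to0$ as $\delta\to0^+$,
uniformly over $\Cin$ and over all MACs with a given finite output alphabet.
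\item[(b)] If $2\leq m\leq k-1$ and $\epsilon>0$, there are a finite set
$\mathcal{Y}$ and a constant $B$ with the following property. For every
$\delta\in(0,1]$, some MAC with output alphabet $\mathcal{Y}$ and input
alphabets of size at most $2^{B/\delta}$ satisfies
\begin{equation*}
  \Cs(\Cin^*,\Cout+\delta\mathbf{1})\geq(m-\epsilon)\,\Cs(\Cin^*,\Cout)+1.
\end{equation*}
\end{enumerate}
\end{cor}

Thus the dependence on the input alphabet sizes seen in (\ref{eq:dueck}) can
be avoided in case (a), but not in case (b).

Sections~\ref{sec:example} and~\ref{sec:bounds} outline the proofs of
Theorems~\ref{thm:example} and~\ref{thm:bounds}. The details are in
Section~\ref{sec:proofs}.

\section{Discontinuity of Sum-Capacity: The $2\leq m\leq k-1$ Case}
\label{sec:example}

Relabel the encoders so that $S=[m]$ and $\cout^k=c$. In each use of our
channel, every unassisted encoder submits a string of arbitrary length, and
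the receiver sees at most one symbol of each string. The symbols are released
only if two tests are passed. Encoder 1 must supply a $K$-valued
\emph{check} of the strings, and encoder $k$ must supply a \emph{key} whose
length is proportional to that of the strings.

With the extra signal, the encoders keep the same strings for the whole
block, so one check and one key suffice. Without it, there are two options.
If two encoders draw their strings from large sets, the check fails on all
but about a fraction $1/K$ of the combinations. If an encoder draws its
string from a small set, the key nearly identifies that string. The data of
such an encoder must then also pass through the link to encoder $k$, whose
capacity is only $c$.

We now make this precise. Let $q$ be a large integer, and set
\begin{equation*}
  h_i\coloneqq\lceil q\rho_i\rceil,\qquad
  h\coloneqq\sum_{i=1}^mh_i,\qquad
  D\coloneqq\lfloor3h/c\rfloor+1,\qquad
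  T\coloneqq hD.
\end{equation*}
Let $\Sigma_i\coloneqq\{0,1\}^{h_i}$ and
$\mathcal{A}_L\coloneqq\Sigma_1^L\times\dots\times\Sigma_m^L$. For distinct
$i,j\in[m]$, an \emph{$(i,j)$-rectangle} is a nonempty set
$A_1\times\dots\times A_m\subseteq\mathcal{A}_L$ with $|A_l|=1$ for all
$l\notin\{i,j\}$. It is the union of $|A_j|$ \emph{lines}, along each of
which only the $i$th string varies. The number of \emph{repetitions} of a
function on a line is $|A_i|$ minus the number of distinct values that the
function takes on it.

\begin{lem}[Check and Key] \label{lem:maps}
There is an $L_0$ such that, for each $L\geq L_0$, there are maps
$G_L\colon\mathcal{A}_L\to[K]$ and $F_L\colon\mathcal{A}_L\to[2^{cL}]$ with
the following properties on every $(i,j)$-rectangle, for all $i\neq j$.
\begin{enumerate}
\item[(P1)] If $|A_i|,|A_j|\geq L^2$, then $G_L$ takes each value on at most
a fraction $1/K+1/h$ of the rectangle.
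\item[(P2)] If $|A_i|<L^2$ and $|A_i|\leq|A_j|$, then $F_L$ has at most
$D|A_j|$ repetitions in total over the lines of the rectangle.
\end{enumerate}
\end{lem}

\emph{The channel.} An input letter of encoder $i\in[m]$ is a triple
$(L_i,\tau_i,a_i)$, where $L_i\geq L_0$, $\tau_i\in[L_i]$, and
$a_i\in\Sigma_i^{L_i}$. The letter of encoder 1 has a fourth entry
$\kappa\in[K]$. The letter $x_k$ of encoder $k$ is a positive integer. Any
other encoders have one-letter alphabets. Write $a=(a_1,\dots,a_m)$. An input
is \emph{accepted} if all pairs $(L_i,\tau_i)$ equal a common pair $(L,\tau)$
and
\begin{equation*}
  \kappa=G_L(a),\qquad x_k=F_L(a).
\end{equation*}
With $a_i(\tau)$ denoting the $\tau$th symbol of $a_i$, define
\begin{equation*}
  \tilde Y\coloneqq
  \begin{cases}
    \big(a_1(\tau),\dots,a_m(\tau)\big)&\text{if the input is accepted,}\\
    *&\text{otherwise.}
  \end{cases}
\end{equation*}
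The output $Y$ equals $\tilde Y$ with probability $1/q$ and equals a separate
erasure symbol otherwise. Erasures are independent of the input. The output
alphabet has $2^h+2$ letters.

\emph{Coding with the signal.} Let $n\geq L_0$ and $R_i<\rho_i$ for
$i\in[m]$. The other encoders have rate zero. The erasure channel on
$\Sigma_i$ that delivers a symbol with probability $1/q$ has capacity
$h_i/q\geq\rho_i$. Encoder $i$ maps its message to a codeword
$a_i\in\Sigma_i^n$ of a reliable code for this channel, and sends the message
to the CF. The CF returns $F_n(a)$ to encoder $k$ and gives the signal
$G_n(a)$ to encoder 1. At time $t$, encoder $i$ sends $(n,t,a_i)$, encoder 1
appends $G_n(a)$, and encoder $k$ sends $F_n(a)$. Every input is accepted, so
the receiver sees each $a_i$ through its erasure channel. This proves
(\ref{eq:with}).

\emph{The bound without the signal.} The first $m$ encoders now have
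independent inputs at each time. The bound (\ref{eq:without}) follows from
Fano's inequality and the next lemma.

\begin{lem}[Single-Letter Bound] \label{lem:single}
Let $(X_1,\dots,X_k)$ be a finitely supported input to the channel above.
Suppose that $X_1,\dots,X_m$ are independent, while $X_k$ may depend on them
arbitrarily. Then
\begin{equation*}
  \sum_{i=1}^mH(\tilde Y|X_{-i})
  \leq\max\Big\{\max_ih_i,\ \frac hK\Big\}+1+m\log(KT+2).
\end{equation*}
\end{lem}

\section{Bounds on the Jump: Arbitrary $\Cout$} \label{sec:bounds}

Our upper bounds convert a code that uses extra cooperation into one that
does not. It is convenient to leave out the decoder. A \emph{scheme} of
length $n$ consists of independent finite-valued random variables
$W_1,\dots,W_k$, not necessarily uniform, together with maps
$\varphi_i,\psi_i,f_i$ as in Section~\ref{sec:model}. The ranges of
$\varphi_i$ and $\psi_i$ may be any finite sets.

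\begin{lem}[From Schemes to Codes] \label{lem:scheme}
Let $\nu\geq n$ be real. Suppose that, in a scheme of length $n$, each
$\varphi_i$ takes at most $2^{\nu\cin^i}$ values and each $\psi_i$ takes at
most $2^{\nu\cout^i}$ values. Then $\Cs(\Cin,\Cout)\geq I(W;Y^n)/\nu$.
\end{lem}

Applying this lemma and Fano's inequality to reliable codes, with
$\nu=n/\lambda$, gives
\begin{equation} \label{eq:scaling}
  \Cs(\Cin,\lambda\Cout)\geq\lambda\,\Cs(\Cin,\Cout),\qquad0<\lambda\leq1.
\end{equation}
For any $\lambda<1$ and $\delta>0$, every nonnegative vector close enough to
$\Cout$ lies between $\lambda\Cout$ and $\Cout+\delta\mathbf{1}$. Since $\Cs$
is nondecreasing, continuity at $\Cout$ is therefore equivalent to
$\Cs^+=\Cs$.

Suppose first that some output link has positive capacity. We then fix the
replies to the unassisted encoders in advance. The CF makes these replies
correct by telling the assisted encoders to shift their messages. This works
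when only one unassisted encoder influences the CF, and we pay in rate for
fixing what the others send to it.

\begin{lem}[Rerouting] \label{lem:reroute}
Let $1\leq m\leq k-1$, $i\in S$, and $\delta>0$. If $(R_1,\dots,R_k)$ is
achievable with link capacities $(\Cin,\Cout+\delta\mathbf{1})$, then
\begin{equation*}
  \Big(1+\frac{(m+1)\delta}{c}\Big)\Cs(\Cin,\Cout)
  \geq\sum_{j=1}^kR_j-\sum_{j\in S\setminus\{i\}}\min\{R_j,\cin^j\}-2m\delta.
\end{equation*}
\end{lem}

At the origin there is no assisted encoder, and (\ref{eq:dueck}) is of no use
for infinite inputs. The next lemma replaces it.

\begin{lem}[Continuity at the Origin] \label{lem:origin}
For every $\delta>0$ and every positive integer $r$,
\begin{equation*}
  \Cs(\Cin,\delta\mathbf{1})\leq\Cs(\Cin,\mathbf{0})
  +2kr^{k-1}\delta+\frac{3|\mathcal{Y}|}{r}.
\end{equation*}
\end{lem}

\section{Proofs} \label{sec:proofs}

We first complete the proof of Theorem~\ref{thm:example}. We then prove the
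lemmas of Section~\ref{sec:bounds}, Theorem~\ref{thm:bounds}, and the two
corollaries.

\subsection{Proof of Lemma \ref{lem:maps} (Check and Key)}

Let $N\coloneqq|\mathcal{A}_L|=2^{hL}$ and $M\coloneqq\lfloor2^{cL}\rfloor$.
Choose all values of $G_L$ and $F_L$ independently and uniformly. For given
$i$ and $j$, there are at most $N^{s+u+1}$ rectangles with $|A_i|=s$ and
$|A_j|=u$.

It suffices to prove (P1) for $s=u=L^2$, since the fraction in a larger
rectangle is the average of the fractions in its subrectangles of this size.
By Hoeffding's inequality and the union bound, (P1) fails with probability at
most
\begin{equation*}
  m^2KN^{2L^2+1}e^{-2L^4/h^2}.
\end{equation*}
This tends to zero as $L\to\infty$, because $N^{2L^2+1}=2^{O(L^3)}$.

For (P2), fix a rectangle with $s<L^2$ and $s\leq u$, and reveal the values
of $F_L$ on it one at a time. The total number of repetitions equals the
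number of points whose value has already appeared on their line. Given all
earlier values, a point has this property with probability at most $s/M$.
Hence the probability of at least $Du$ repetitions is at most
\begin{equation*}
  \binom{su}{Du}\Big(\frac sM\Big)^{Du}
  \leq\Big(\frac{es^2}{M}\Big)^{Du}
  \leq\Big(\frac{eL^4}{M}\Big)^{Du}.
\end{equation*}
Since $s+u+1\leq3u$, (P2) fails with probability at most
\begin{equation*}
  m^2L^2\sum_{u\geq1}\beta^u,\qquad
  \beta\coloneqq N^3\Big(\frac{eL^4}{M}\Big)^D.
\end{equation*}
We have $cD>3h$, so $\beta$ decays exponentially in $L$. Thus both properties
hold with positive probability for all large $L$.

\subsection{Proof of Lemma \ref{lem:single} (Single-Letter Bound)}

Call $\Theta\coloneqq(L_1,\tau_1,\dots,L_m,\tau_m,\kappa)$ the header, and
call it \emph{consistent} if all pairs $(L_i,\tau_i)$ are equal. The event
$\Theta=\theta$ constrains each of $X_1,\dots,X_m$ separately. Hence the
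strings $a_1,\dots,a_m$ are independent given $\Theta=\theta$.

For each consistent $\theta$ of positive probability, with common length $L$,
and each $i\in[m]$, fix an ordering of $\Sigma_i^L$ by nonincreasing
conditional probability. For $a\in\mathcal{A}_L$, define
\begin{equation*}
  \mathrm{rk}_i(a)\coloneqq
  \big|\{a_i'\colon a_i'\text{ precedes }a_i,\
  F_L(a_i',a_{-i})=F_L(a)\}\big|.
\end{equation*}
Given $\theta$, the string $a_i$ is determined by $a_{-i}$, $F_L(a)$, and
$\mathrm{rk}_i(a)$. Let $E_i$ be the event that the header is consistent,
$G_L(a)=\kappa$, and $\mathrm{rk}_i(a)\geq T$. This event does not involve
$X_k$.

We first bound each entropy in terms of $\Pr(E_i)$. Define
\begin{equation*}
  J_i\coloneqq
  \begin{cases}
    \text{``rejected''}&\text{if the input is not accepted,}\\
    \text{``ambiguous''}&\text{if it is accepted and }\mathrm{rk}_i(a)\geq T,\\
    (\kappa,\mathrm{rk}_i(a))&\text{otherwise.}
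  \end{cases}
\end{equation*}
This variable takes at most $KT+2$ values. In the first case $\tilde Y=*$. In
the other two cases, $X_{-i}$ contains $a_{-i}$ and $X_k=F_L(a)$. Because
$m\geq2$, it also contains $(L,\tau)$. So in the third case $(X_{-i},J_i)$
determines $\Theta$, then $a_i$, and hence $\tilde Y$. In the second case
$E_i$ occurs, and only the $h_i$ bits $a_i(\tau)$ of $\tilde Y$ are unknown.
Therefore
\begin{equation*}
  H(\tilde Y|X_{-i})\leq\log(KT+2)+h_i\Pr(E_i).
\end{equation*}
It remains to show that, for each consistent $\theta$,
\begin{equation} \label{eq:ambiguous}
  \sum_{i=1}^mh_i\Pr(E_i|\Theta=\theta)
  \leq\max\Big\{\max_ih_i,\ \frac hK\Big\}+1.
\end{equation}

Fix $\theta$ and its orderings, so that each $E_i$ is a fixed subset of
$\mathcal{A}_L$. A nonincreasing distribution on a finite ordered set is a
mixture of uniform distributions on initial segments. By independence, the
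conditional law of $a$ is then a mixture of uniform distributions on boxes
$A_1\times\dots\times A_m$ whose sides are initial segments. The left side of
(\ref{eq:ambiguous}) is linear in this law, so we may assume that $a$ is
uniform on one such box.

Suppose that two sides, $A_i$ and $A_j$, have at least $L^2$ elements. The
box is a disjoint union of $(i,j)$-rectangles with these sides. By (P1),
$\Pr(G_L(a)=\kappa)\leq1/K+1/h$. Each of $E_1,\dots,E_m$ implies this event,
so the sum in (\ref{eq:ambiguous}) is at most $h/K+1$.

Otherwise, let $A_j$ be a largest side, and let $i\neq j$. Then $|A_i|<L^2$
and $|A_i|\leq|A_j|$. Every predecessor of an element of $A_i$ lies in $A_i$.
If $|A_i|\leq T$, it follows that $\mathrm{rk}_i<T$ on the box, and
$\Pr(E_i)=0$. If $|A_i|>T$, split the box into $(i,j)$-rectangles. On each
line, the number of points with $\mathrm{rk}_i\geq1$ equals the number of
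repetitions of $F_L$. Hence (P2) gives
\begin{equation*}
  \Pr(E_i)\leq\frac{D|A_j|}{|A_i||A_j|}\leq\frac DT=\frac1h.
\end{equation*}
The sum in (\ref{eq:ambiguous}) is thus at most
$h_j+\sum_{i\neq j}h_i/h\leq h_j+1$.

\subsection{Proof of Theorem \ref{thm:example}}

Section~\ref{sec:example} proves (\ref{eq:with}). For (\ref{eq:without}),
consider codes with vanishing average error and no extra signal. For
$i\in[m]$, the codeword $X_i^n$ is a function of $W_i$ alone, and $X_{-i}^n$
is a function of $(W_{-i},Z_k)$. Write $X_t$ for the vector of all inputs at
time $t$. By Fano's inequality and memorylessness,
\begin{align*}
  nR_i-o(n)&\leq I(W_i;Y^n|W_{-i})\\
  &\leq H(Z_k)+I(W_i;Y^n|W_{-i},Z_k)\\
  &\leq nc+\sum_{t=1}^n\big(H(Y_t|X_{-i,t})-H(Y_t|X_t)\big)\\
  &=nc+\frac1q\sum_{t=1}^nH(\tilde Y_t|X_{-i,t}).
\end{align*}
The last step holds because $\tilde Y_t$ is a function of $X_t$ and erasures
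are independent of the input. Given the first $m$ inputs, $\tilde Y_t$ takes
at most two values. So, in the same way,
\begin{equation*}
  n\sum_{j>m}R_j-o(n)\leq I(W_{S^c};Y^n|W_S)
  \leq\frac1q\sum_{t=1}^nH(\tilde Y_t|X_{S,t})\leq\frac nq.
\end{equation*}
We add these bounds and apply Lemma~\ref{lem:single} at each time $t$. This
gives
\begin{equation*}
  \Cs(\Cin,\Cout)\leq mc+\frac1q\max\Big\{\max_ih_i,\ \frac hK\Big\}
  +\frac{2+m\log(KT+2)}{q}.
\end{equation*}
As $q\to\infty$, we have $h_i/q\to\rho_i$ and $T=O(q^2)$. Any sufficiently
large $q$ therefore gives (\ref{eq:without}).

\subsection{Proof of Lemma \ref{lem:scheme} (From Schemes to Codes)}

The scheme defines a finite MAC with inputs $W_1,\dots,W_k$ and output $Y^n$.
A block of length $n'$ has enough channel uses and enough link capacity to run
$\lfloor n'/\nu\rfloor$ copies of the scheme, with all their cooperation in
one round. These copies are memoryless uses of the finite MAC. The coding
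theorem for that MAC gives the result.

\subsection{Proof of Lemma \ref{lem:reroute} (Rerouting)}

Take codes of rates $(R_1,\dots,R_k)$ with vanishing average error.

\emph{Step 1: We put the messages of the assisted encoders in product form.}
Let $j\notin S$. If $\cin^j>0$, set
\begin{equation*}
  b_j\coloneqq\max\big\{1,\big\lfloor|\mathcal{W}_j|/(n2^{n\cin^j})\big\rfloor\big\}.
\end{equation*}
Divide each fiber of $\varphi_j$ into groups of $b_j$ messages and discard
the remainders. This discards at most a fraction $1/n$ of the messages and
leaves $B_j\leq2n2^{n\cin^j}$ groups. If $\cin^j=0$, put all messages in one
group, so that $B_j=1$. A remaining message is now a pair $(U_j,J_j)$, where
$U_j\in\mathbb{Z}_{B_j}$ names its group and $J_j$ its place in the group.
The map $\varphi_j$ depends only on $U_j$.

Let $W$ be uniform on the set $\mathcal{W}$ of remaining message vectors. The
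average error over $\mathcal{W}$ still vanishes, and
$\log|\mathcal{W}|=n\sum_jR_j-o(n)$. Write $W=(W_S,U,J)$, where $U$ lies in
the additive group $\mathcal{U}\coloneqq\prod_{j\notin S}\mathbb{Z}_{B_j}$.
We regard the CF maps as functions $\psi_j(V_S,U)$. The vector $\psi_S$ takes
at most $2^{nm\delta}$ values.

\emph{Step 2: We steer the replies.} Let
$\Lambda\coloneqq\lceil n2^{nm\delta}\rceil$. Let
$\Omega=(\Omega_0,\dots,\Omega_\Lambda)$ have independent uniform entries in
$\mathcal{U}$, independent of $W$. Define the target
\begin{equation*}
  Z^*\coloneqq\psi_S(V_S,\Omega_0).
\end{equation*}
Let $\ell$ be the least index in $[\Lambda]$ with
$\psi_S(V_S,U+\Omega_\ell)=Z^*$. If there is none, declare a failure and set
$\ell=1$. Put $U'\coloneqq U+\Omega_\ell$ and $W'\coloneqq(W_S,U',J)$.
Encoder $j\in S$ transmits $f_j(W_j,Z_j^*)$, and encoder $j\notin S$
transmits $f_j(W_j',\psi_j(V_S,U'))$. Unless there is a failure, these are
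the codewords that the original code sends for $W'$.

Condition on $W$, and let $p_z$ be the fraction of $u\in\mathcal{U}$ with
$\psi_S(V_S,u)=z$. The target equals $z$ with probability $p_z$. The
$\Lambda$ candidates are uniform, independent of each other, and independent
of the target. Since $p(1-p)^\Lambda\leq1/\Lambda$ on $[0,1]$, the failure
probability is
\begin{equation*}
  \sum_zp_z(1-p_z)^\Lambda\leq\frac{2^{nm\delta}}{\Lambda}\leq\frac1n.
\end{equation*}
Moreover, for any $u$, with $z=\psi_S(V_S,u)$,
\begin{equation*}
  \Pr(U'=u,\text{ no failure}\,|\,W)
  =p_z\cdot\frac{1-(1-p_z)^\Lambda}{p_z|\mathcal{U}|}
  \leq\frac1{|\mathcal{U}|}.
\end{equation*}
Hence $\Pr(W'=w,\text{ no failure})\leq1/|\mathcal{W}|$ for every $w$. It
follows that the original decoder recovers $W'$ with probability $1-o(1)$.
Since $(W',\ell,\Omega)$ determines $W$, Fano's inequality gives
\begin{equation} \label{eq:list}
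  H(W|Y^n,\Omega)\leq\log\Lambda+o(n)=nm\delta+o(n).
\end{equation}

\emph{Step 3: We fix the target.} Let
$\Xi\coloneqq(\Omega,V_{S\setminus\{i\}},Z^*)$. We have
$H(V_j)\leq n\min\{R_j,\cin^j\}$ and $H(Z^*)\leq nm\delta$, and $\Omega$ is
independent of $W$. Together with (\ref{eq:list}), this gives
\begin{equation} \label{eq:conditioned}
  I(W;Y^n|\Xi)\geq n\Big(\sum_jR_j
  -\sum_{j\in S\setminus\{i\}}\min\{R_j,\cin^j\}-2m\delta\Big)-o(n).
\end{equation}
Fix a value $\xi$ with $I(W;Y^n|\Xi=\xi)\geq I(W;Y^n|\Xi)$. Once $\Omega$ and
$V_{S\setminus\{i\}}$ are given, $Z^*$ is a function of $W_i$ alone. The
event $\Xi=\xi$ therefore constrains each message separately, and the
messages remain independent.

Given $\Xi=\xi$, we thus have a scheme in which $\Omega$ and $Z^*$ are
constants. Encoder $j\in S$ sends $V_j$ and receives nothing. Encoder
$j\notin S$ sends $U_j$, which takes at most $B_j$ values. It receives
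$(\ell,\psi_j(V_S,U'))$, which takes at most $2n2^{n(\cout^j+(m+1)\delta)}$
values. For large $n$, Lemma~\ref{lem:scheme} applies with
\begin{equation*}
  \nu=n\big(1+(m+1)\delta/c\big)+\sqrt n.
\end{equation*}
Letting $n\to\infty$ in (\ref{eq:conditioned}) completes the proof.

\subsection{Proof of Lemma \ref{lem:origin} (Continuity at the Origin)}

Put $C_0\coloneqq\Cs(\Cin,\mathbf{0})$. By Lemma~\ref{lem:scheme},
$I(X_1,\dots,X_k;Y)\leq C_0$ for all independent, finitely supported inputs.

Take codes for $(\Cin,\delta\mathbf{1})$ with average error $\epsilon_n\to0$,
and let $\mathcal{W}\coloneqq\prod_i\mathcal{W}_i$. At least half of the
message vectors have error probability at most $2\epsilon_n$. Among these,
some set $E$ of density $\alpha\geq2^{-nk\delta-1}$ in $\mathcal{W}$ has a
common vector of CF replies. On $E$, each codeword depends only on the
message of its own encoder.

Call a $k\times r$ array $(w_i^s)$, with $w_i^s\in\mathcal{W}_i$, \emph{full}
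if $(w_1^{s_1},\dots,w_k^{s_k})\in E$ for all $s_1,\dots,s_k\in[r]$. At least
a fraction $\alpha^{r^k}$ of all arrays are full. To see this, draw $r$
messages for each of the first $l$ encoders and one for each other encoder,
independently and uniformly. Let $\alpha_l$ be the probability that all
combinations lie in $E$. Then $\alpha_0=\alpha$. Conditioning on the draws of
all encoders but the $l$th and using Jensen's inequality gives
$\alpha_l\geq\alpha_{l-1}^r$.

Draw a full array uniformly, and let $W^1,\dots,W^r\in E$ be its columns.
Transmit each $W^s$ over a separate block of $n$ channel uses. Denote the
input and output at time $t$ by $X_t^s$ and $Y_t^s$, and the output block by
$\mathbf{Y}^s$. The $r$ nonnegative numbers $\log|\mathcal{W}|-H(W^s|W^{<s})$
sum to at most $r^k\log(1/\alpha)$. Hence there is an $s>r/2$ for which
\begin{align}
  \log|\mathcal{W}|-2r^{k-1}\log(1/\alpha)
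  &\leq H(W^s|W^{<s})\notag\\
  &\leq H(W^s|\mathbf{Y}^{<s})\notag\\
  &\leq I(W^s;\mathbf{Y}^s|\mathbf{Y}^{<s})+o(n)\notag\\
  &\leq\sum_{t=1}^n\big(H(Y_t^s|Y_t^{<s})-H(Y_t^s|X_t^s)\big)+o(n).
  \label{eq:columns}
\end{align}
The last three steps use data processing, Fano's inequality, and
memorylessness, respectively.

Let $\Gamma$ record the multiset of entries in each row. Reordering a row
preserves fullness. So, given $\Gamma$, the rows are independent and
uniformly ordered. In particular, the $k$ components of $X_t^s$ are
conditionally independent, and
\begin{equation} \label{eq:product}
  H(Y_t^s|\Gamma)-H(Y_t^s|X_t^s)=I(X_t^s;Y_t^s|\Gamma)\leq C_0.
\end{equation}
Also, $Y_t^1,\dots,Y_t^s$ are exchangeable given $\Gamma$. Let $\pi$ be their
empirical distribution, so that $\mathbb{E}[\pi|\Gamma]$ is the conditional
law of $Y_t^s$. Laplace's add-one predictor, computed from $Y_t^{<s}$, gives
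the letter $Y_t^s$ probability $s\pi(Y_t^s)/(s-1+|\mathcal{Y}|)$. Therefore
\begin{align*}
  H(Y_t^s|Y_t^{<s})
  &\leq\mathbb{E}\big[-\log\pi(Y_t^s)\big]+\log\frac{s-1+|\mathcal{Y}|}{s}\\
  &\leq\mathbb{E}[H(\pi)]+\frac{3|\mathcal{Y}|}{r}\\
  &\leq H(Y_t^s|\Gamma)+\frac{3|\mathcal{Y}|}{r}.
\end{align*}
The second step uses exchangeability and $s>r/2$, and the third uses
concavity of entropy. Substitute this bound and (\ref{eq:product}) into
(\ref{eq:columns}), divide by $n$, and let $n\to\infty$.

\subsection{Proof of Theorem \ref{thm:bounds}}

If $m=0$, then $\Cout\geq\frac{c}{c+\delta}(\Cout+\delta\mathbf{1})$, and
(\ref{eq:scaling}) gives
\begin{equation} \label{eq:interior}
  \Cs(\Cin,\Cout+\delta\mathbf{1})\leq(1+\delta/c)\,\Cs(\Cin,\Cout).
\end{equation}
If $m=k$, let $\delta\to0$ and then $r\to\infty$ in Lemma~\ref{lem:origin}.
This proves (a).

For (b), we use Lemma~\ref{lem:reroute} twice. If $i$ maximizes $R_i$ over
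$S$, the right side of the lemma is at least $\frac1m\sum_jR_j-2m\delta$. If
$i$ maximizes $\cin^i$ over $S$, it is at least $\sum_jR_j-\Delta-2m\delta$.
In each case, take the supremum over achievable rates and let $\delta\to0$.

For (c), we fix the signal, as in \cite[Lemma 6]{KosutKliewer}. Take a code
with a $K$-valued signal and average error $\epsilon_n\to0$. For some value,
the probability that the signal takes this value and decoding succeeds is at
least $(1-\epsilon_n)/K$. Let the encoders always use that value. The new
code needs no signal and succeeds with at least this probability. Fano's
inequality gives $I(W;Y^n)\geq\frac nK\sum_jR_j-o(n)$, and
Lemma~\ref{lem:scheme} gives (c).

\subsection{Proof of Corollaries \ref{cor:worst} and \ref{cor:finite}}

The upper bounds in Corollary~\ref{cor:worst} follow from
Theorem~\ref{thm:bounds} and (\ref{eq:chain}). For the ratios, apply
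Theorem~\ref{thm:example} with all $\rho_i=\rho$ and with $\epsilon=1$. The
channel has $\log|\mathcal{Y}|\geq\rho$, so (\ref{eq:with}) holds at
$\Cin^*$, and $\Cs>0$ by Theorem~\ref{thm:bounds}(c). Thus
\begin{equation*}
  \frac{\Cs^{(K)}}{\Cs}\geq\frac{m\rho}{\rho\max\{1,m/K\}+mc+1},
\end{equation*}
and the right side tends to $\min\{m,K\}$ as $\rho\to\infty$. Taking $K=m$
gives the result for $\Cs^+$. For the additive bound, take $K=m$ and
$\rho_i=\cin^i$, and let $\epsilon\to0$.

Corollary~\ref{cor:finite}(a) follows from (\ref{eq:interior}) when $m=0$,
from Lemma~\ref{lem:reroute} when $m=1$, and from Lemma~\ref{lem:origin} when
$m=k$. In the first two cases we use $\Cs\leq\log|\mathcal{Y}|$.

For Corollary~\ref{cor:finite}(b), we may assume $\epsilon<m$. Take the
channel used for the ratios, with $K=m$ and with $\rho$ so large that
\begin{equation*}
  m\rho\geq(m-\epsilon)(\rho+mc+1)+1.
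\end{equation*}
This fixes $\mathcal{Y}$ and $L_0$. Given $\delta\in(0,1]$, let
$L\coloneqq\max\{L_0,\lceil(\log m)/\delta\rceil\}$. Keep only the input
letters with $L_i=L$ and $x_k\in[2^{cL}]$. The input alphabets now have size
at most $2^{B/\delta}$, where $B$ does not depend on $\delta$. Deleting input
letters cannot increase capacity, so $\Cs(\Cin^*,\Cout)\leq\rho+mc+1$.

With an extra rate $\delta$ to encoder 1, use erasure codes of length
$L\lfloor n/L\rfloor$ and cut each codeword into strings of length $L$. The
CF sends one key and one check for each of the $\lfloor n/L\rfloor$ segments.
This takes rate at most $c$ to encoder $k$ and at most $(\log m)/L\leq\delta$
to encoder 1. Each segment is transmitted as in Section~\ref{sec:example},
so $\Cs(\Cin^*,\Cout+\delta\mathbf{1})\geq m\rho$.

\section{Summary}

For MACs with countable inputs and a finite output, and with one round of
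cooperation, the average-error sum-capacity is continuous in the CF output
link capacities wherever at most one of them, or all of them, are zero. At
every other point, with $m$ links at zero and a fully informed CF, some
channel has a jump, and the worst-case factor is exactly $m$. A single signal
with $m$ values approaches this factor. For finite input alphabets, the same
points are those at which no modulus of continuity can be independent of the
input alphabet sizes. Whether the sum-capacity of each individual
finite-alphabet MAC is continuous at these points remains open.

\end{document}
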